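# A Direct Proof of the Robinson–Lu Bound for Variational Inequalities over Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Robinson and Lu proved a global bound for the change in the solution of a strongly monotone, Lipschitzian variational inequality when both its function and the right-hand sides of its linear constraints are perturbed. We give a short elementary proof of their theorem. It rests on one inequality, obtained by applying Carathéodory's theorem to the difference of two normal vectors, and it needs no prior result on the continuity of multifunctions or of projections onto moving sets. Under the same hypotheses it gives explicit coefficients, whose dependence on the two moduli of the function is best possible.

**Keywords** variational inequalities · sensitivity · normal cones · Carathéodory's theorem

**Mathematics Subject Classification (2020)** 90C33 · 90C31 · 49J53

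## 1 Introduction

Many equilibrium models take the form of a variational inequality with linear constraints. The right-hand sides of the constraints represent quantities such as demands or capacities, and neither these nor the function in the model are usually known exactly. One therefore wants to bound the change in the solution by the change in the data.

For a closed convex set $K\subset\mathbb R^n$ and a point $x\in K$, the *normal cone* is

$$N_K(x)=\{v \mid \langle v,z-x\rangle\le 0 \text{ for all } z\in K\},$$

and $N_K(x)$ is empty when $x\notin K$. We study the variational inequality

$$0\in f(x)+N_{S(u)}(x), \tag{1}$$

where $S$ is a multifunction whose graph is a polyhedral convex set. The function $f$ is *strongly monotone* with modulus $m$ and *Lipschitzian* with modulus $M$: for all $x,z$ in its domain,

$$\langle f(x)-f(z),x-z\rangle\ge m\|x-z\|^2,\qquad \|f(x)-f(z)\|\le M\|x-z\|. \tag{2}$$

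Answering a question of Pang, Robinson and Lu [14, Theorem 2] bounded the distance between the solutions of any two such problems with the same $S$. No constraint qualification is needed, and the perturbations may be of any size.

Their proof converts (1) into a fixed-point problem and uses the fact, due to Yen [18], that the projection of a point onto $S(u)$ is Lipschitzian in $u$. That fact carries the difficulty. They obtain it from the polyhedrality of $(u,x)\mapsto N_{S(u)}(x)$, the calculus of polyhedral multifunctions, the calmness of such multifunctions [11], and a theorem that derives Lipschitz continuity from calmness and inner semicontinuity [13].

The most elementary alternative known to us comes from parametric quadratic programming (see [7] for a recent summary). One writes the normal vector at each projection in terms of independent active constraints and solves the resulting optimality systems. This shows that the projection is affine on each of finitely many polyhedral regions. One then subdivides the segment from $u$ to $u'$ among the regions and adds the estimates. A further argument is still needed to pass from projections to a nonlinear $f$.

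Related work includes local results for variational inequalities [18], [10, Corollary 7.6], and exact local moduli for convex quadratic programs [2]. Explicit global constants for smooth strongly convex programs appear in [17], under a linear independence assumption.

The proof given here applies the reduction to independent constraints once, to the *difference* of the normal vectors at two solutions. This compares the solutions directly, however far apart they are. The optimality systems, the regions, the subdivision and the passage from projections to general functions all become unnecessary.

Section 2 contains the whole proof. Section 3 shows that the constant used by Robinson and Lu can also be used in our bound, and Section 4 notes a limit of the method. All norms are Euclidean.

## 2 Normal cones and global solution bounds

In Section 2.1 we recall two textbook facts and use them to estimate how far the normal cones of $S(u)$ can depart from monotonicity when $u$ changes. In Section 2.2 we combine that estimate with (2) to prove the theorem.

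### 2.1 Normals to a moving polyhedron

Let $S$ be a *graph-convex polyhedral* multifunction from $\mathbb R^k$ to $\mathbb R^n$. This means that for some $a_i\in\mathbb R^n$, $b_i\in\mathbb R^k$ and $c_i\in\mathbb R$,

$$S(u)=\{x\mid \langle a_i,x\rangle\le\langle b_i,u\rangle+c_i,\ i=1,\dots,r\}. \tag{3}$$

We write $\operatorname{dom}S$ for the set of $u$ with $S(u)\neq\emptyset$, and $\operatorname{im}S$ for the union of the sets $S(u)$. An index is *active* at $(u,x)$ if its constraint holds there with equality.

We use the following two facts, neither of which involves a perturbation.

- *Farkas' lemma* [15, Theorem 6.46]. For $x\in S(u)$, the cone $N_{S(u)}(x)$ consists of the nonnegative combinations of the $a_i$ with $i$ active at $(u,x)$.
- *Carathéodory's theorem* [16, Corollary 7.1i]. A nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily of them, possibly empty.

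**Definition 1** Let $\kappa$ be the least nonnegative number such that

$$\Big\|\sum_{i\in J}\lambda_i b_i\Big\|\le\kappa\,\Big\|\sum_{i\in J}\lambda_i a_i\Big\| \tag{4}$$

for every $J\subset\{1,\dots,r\}$ with $(a_i)_{i\in J}$ linearly independent, and all real $\lambda_i$.

This number is finite. For each of the finitely many such $J$, the assignment $a_i\mapsto b_i$ extends to a linear map on the span of $(a_i)_{i\in J}$, and $\kappa$ is the largest of the norms of these maps.

**Lemma 1** *If $v\in N_{S(u)}(x)$ and $v'\in N_{S(u')}(x')$, then*

$$\langle v-v',x'-x\rangle\le\kappa\,\|v-v'\|\,\|u'-u\|. \tag{5}$$

*Proof* Let $I$ and $I'$ be the sets of indices active at $(u,x)$ and at $(u',x')$. Both pairs satisfy all the constraints, so subtraction gives

$$
\begin{aligned}
\langle a_i,x'-x\rangle&\le\langle b_i,u'-u\rangle &&\text{for } i\in I,\\
\langle a_i,x'-x\rangle&\ge\langle b_i,u'-u\rangle &&\text{for } i\in I'.
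\end{aligned} \tag{6}
$$

By Farkas' lemma, $v-v'$ is a nonnegative combination of the vectors $a_i$ ($i\in I$) and $-a_i$ ($i\in I'$). By Carathéodory's theorem, $v-v'=\sum_{i\in J}\lambda_i a_i$ with $(a_i)_{i\in J}$ linearly independent, where $\lambda_i>0$ only if $i\in I$, and $\lambda_i<0$ only if $i\in I'$. Multiplying (6) by these $\lambda_i$, summing, and using (4), we get

$$\langle v-v',x'-x\rangle\le\Big\langle\sum_{i\in J}\lambda_i b_i,\;u'-u\Big\rangle\le\kappa\,\|v-v'\|\,\|u'-u\|.\qquad\square$$

For $u'=u$, inequality (5) is the usual monotonicity of $N_{S(u)}$.

The ingredients of this proof have precedents. Passing to independent rows and maximizing over the possible choices is a standard way to obtain constants in Hoffman's error bound [5, 6]. Assigning signs to the rows by comparing two solutions is a device of Cook, Gerards, Schrijver and Tardos [3] in linear and integer programming. Our contribution is inequality (5) and its use below, which we have not seen elsewhere.

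### 2.2 Application: the bound of Robinson and Lu

Part (a) and inequality (8) of the next theorem make up [14, Theorem 2], with a misprint in $\nu$ corrected as explained after the proof. The condition $m\le M$ is implicit there in the definition of $\nu$, and it follows from (2) whenever the domain of $f$ has two points.

**Theorem 1** *Let $S$ be given by (3) and $\kappa$ by Definition 1. Let $0<m\le M$, and let $\mathscr F$ be a family of functions from $\operatorname{im}S$ to $\mathbb R^n$, each satisfying (2).*

*a. If $f\in\mathscr F$ and $u\in\operatorname{dom}S$, then (1) has exactly one solution $x(f,u)$, and $f+N_{S(u)}$ is maximal monotone.*

*b. If $f,f'\in\mathscr F$ and $u,u'\in\operatorname{dom}S$, then $x=x(f,u)$ and $x'=x(f',u')$ satisfy*

$$\|x'-x\|\le\frac Mm\,\kappa\,\|u'-u\|+\frac1m\,\|f'(x)-f(x)\|. \tag{7}$$

*In particular, with $\tau=\kappa$, $\mu=m/M^2$ and $\nu=1-[1-(m/M)^2]^{1/2}$,*

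$$\|x'-x\|\le\nu^{-1}\tau\,\|u'-u\|+\nu^{-1}\mu\,\|f'(x)-f(x)\|. \tag{8}$$

*Proof* Part (a) is classical. We use the contraction argument of [8] and the easy half of Minty's criterion [9]. The projector $\Pi_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $p=\Pi_K(y)$ exactly when $y-p\in N_K(p)$. Thus the solutions of (1) are the fixed points of $G(x)=\Pi_{S(u)}(x-\mu f(x))$ in the closed set $S(u)$. By (2),

$$\|G(x)-G(z)\|^2\le(1-2\mu m+\mu^2M^2)\|x-z\|^2=(1-m^2/M^2)\|x-z\|^2,$$

so $G$ has exactly one fixed point.

The operator $T=f+N_{S(u)}$ is a sum of monotone operators, hence monotone. Suppose that adding a pair $(z,w)$ to its graph preserves monotonicity. The function $x\mapsto f(x)+x-z-w$ satisfies (2) with moduli $m+1$ and $M+1$, so the preceding paragraph provides an $x$ with $w+z-x\in T(x)$. Then

$$0\le\langle w-(w+z-x),z-x\rangle=-\|z-x\|^2.$$

Hence $z=x$ and $w\in T(z)$, so $T$ is maximal.

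For part (b), put $y=x(f',u)$. The vectors $-f(x)$ and $-f'(y)$ are normal to $S(u)$ at $x$ and $y$, so $\langle f'(y)-f(x),y-x\rangle\le0$. This gives the standard estimate for a fixed set (compare [4, Section 2F]):

$$m\|y-x\|^2\le\langle f'(y)-f'(x),y-x\rangle\le\langle f(x)-f'(x),y-x\rangle.$$

Lemma 1, applied to $-f'(y)\in N_{S(u)}(y)$ and $-f'(x')\in N_{S(u')}(x')$, gives

$$m\|x'-y\|^2\le\langle f'(x')-f'(y),x'-y\rangle\le\kappa M\,\|x'-y\|\,\|u'-u\|.$$

Thus $\|y-x\|\le m^{-1}\|f'(x)-f(x)\|$ and $\|x'-y\|\le(M/m)\kappa\|u'-u\|$. The triangle inequality yields (7).

Finally, $t^{1/2}\ge t$ on $[0,1]$, so $0<\nu\le(m/M)^2$. Therefore $\nu^{-1}\ge(M/m)^2\ge M/m$ and $\nu^{-1}\mu\ge1/m$, and (8) follows from (7). $\square$

The factor $M/m$ in (7) replaces a factor of at least $(M/m)^2$ in (8). Neither coefficient in (7) can be lowered in general. To see this, take $S(u)=\{x\in\mathbb R^2\mid x_2=u\}$, written as two inequalities, so that $\kappa=1$. Put $s=(M^2-m^2)^{1/2}$, and for $h\in\mathbb R$ let

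$$f_h(x)=\begin{bmatrix}m&s\\-s&m\end{bmatrix}x-\begin{bmatrix}h\\0\end{bmatrix}.$$

Each $f_h$ satisfies (2). Problem (1) requires that $x_2=u$ and that the first component of $f_h(x)$ vanish, so

$$x(f_h,u)=\big((h-su)/m,\;u\big).$$

Changing $u$ alone moves the solution by exactly $(M/m)|u'-u|$. Changing $h$ alone moves it by exactly $|h'-h|/m$.

The example also settles the definition of $\nu$. In the manuscript version of [14], the proof of Theorem 2 uses the $\nu$ above, but the statement prints its reciprocal. With the reciprocal, the second coefficient in (8) would be at most $(m/M)^4/m$, which the example rules out whenever $m<M$. The value in the proof is therefore the intended one.

Replacing $\|f'(x)-f(x)\|$ by its supremum gives the corresponding form of [14, Corollary 1].

**Corollary 1** *Under the hypotheses of Theorem 1, for all $f,f'\in\mathscr F$ and $u,u'\in\operatorname{dom}S$,*

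$$\|x(f',u')-x(f,u)\|\le\frac Mm\,\kappa\,\|u'-u\|+\frac1m\sup_{z\in\operatorname{im}S}\|f'(z)-f(z)\|.$$

## 3 Lipschitz constants of projections

The theorem in [14] asserts only that some $\tau$ exists, so its proof is now complete. The particular $\tau$ constructed in [14] is a Lipschitz constant for the projection onto $S(u)$, whereas $\kappa$ depends on the representation (3). The following result shows that nothing is lost on this account.

**Proposition 1** *For $S$ as in (3) and $\tau\ge0$, the following are equivalent.*

*a. Lemma 1 holds with $\tau$ in place of $\kappa$.*

*b. $\|\Pi_{S(u')}(y)-\Pi_{S(u)}(y)\|\le\tau\|u'-u\|$ for all $y\in\mathbb R^n$ and $u,u'\in\operatorname{dom}S$.*

*Proof* Assume (a), and let $x$ and $x'$ be the projections of $y$ onto $S(u)$ and $S(u')$. Taking $v=y-x$ and $v'=y-x'$ gives $\|x'-x\|^2\le\tau\|x'-x\|\,\|u'-u\|$, which proves (b).

Assume (b). Let $v\in N_{S(u)}(x)$ and $v'\in N_{S(u')}(x')$, and put $\delta=\tau\|u'-u\|$. For $t>0$, the projection of $x'+tv'$ onto $S(u')$ is $x'$, so its projection $p$ onto $S(u)$ satisfies $\|x'-p\|\le\delta$. Since $v'+t^{-1}(x'-p)\in N_{S(u)}(p)$, monotonicity of $N_{S(u)}$ gives

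$$\langle v-v',p-x\rangle\le t^{-1}\langle x'-p,p-x\rangle\le t^{-1}\delta\,(\delta+\|x'-x\|).$$

Add the inequality $\langle v-v',x'-p\rangle\le\delta\|v-v'\|$ and let $t\to\infty$ to obtain (a). $\square$

The proof of Theorem 1 used $\kappa$ only through Lemma 1. Hence (7) and (8) remain valid with $\kappa$ replaced by any constant satisfying (b), including the one used in [14]. In the other direction, Lemma 1 and the first paragraph of this proof establish Yen's theorem [18, Theorem 2.1] with the explicit constant $\kappa$.

## 4 Variations in the constraint matrix

The subtraction in (6) requires the vectors $a_i$ to be the same in both problems. This restriction, which is also present in [14, Theorem 2], cannot simply be dropped. An example of Robinson [12], discussed in [14, Section 4], shows that even a projection can fail to be Lipschitzian when the constraint matrix varies. Local results for that setting, under additional regularity assumptions, are given in [1].
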